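\documentclass[journal]{IEEEtran}

\usepackage{amsmath,amssymb,amsfonts}
\usepackage{algorithm}
\usepackage{algpseudocode}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\oprocend}{\relax\ifmmode\else\unskip\hfill\fi\hbox{$\square$}}
\newcommand{\subj}{\text{subj. to}}
\newcommand{\TT}{\mathcal{T}}
\newcommand{\QQ}{\mathcal{Q}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\II}{\mathcal{I}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{A Sharp Communication Threshold for\\ Distributed Generalized Assignment}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we study how much a network of agents has to communicate in order to solve a Generalized Assignment Problem in which every agent knows only its own data. All tasks must be served, and an agent may be loaded up to $\beta$ times its capacity. For $n$ agents and $n$ tasks, we determine the exponent of the communication cost for every $\beta$, and show that it drops from two to one exactly at $\beta=2$. For each $\beta<2$, and even for $\beta=2-n^{-o(1)}$, every algorithm with polynomially many rounds has to move $n^{2-o(1)}$ bits between the two halves of the network, essentially the size of the whole instance. The bound uses no complexity assumption, and it allows randomization and unlimited local computation. For $\beta=2$, a deterministic algorithm attains at least the optimal reward, over time-varying directed graphs, after the agents have agreed on only $O(n\log n)$ entries of the data. The lower bound rests on short fingerprints whose collisions turn into congestion. It also gives near-quadratic lower bounds for multi-pass streaming algorithms that schedule unrelated machines within a factor below two, and for protocols that approximate max-min fair allocation within any subpolynomial factor.
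\end{abstract}

\section{Introduction}
The Generalized Assignment Problem (GAP) asks for a most rewarding way to divide a set of tasks among agents with limited capacities. In a team of robots the data are born distributed, since each robot knows what a task would earn and consume only for itself. Testa and Notarstefano~\cite{testa} showed that such a team can reach an optimal assignment in finite time, without a coordinator, by a distributed version of branch-and-price~\cite{savelsbergh}. With $n$ agents and $n$ tasks, one message of their scheme has on the order of $n^2$ bits, which is comparable to the entire instance. In their simulations they also stop at the first feasible solution, because an early answer is often worth more than an optimal one. This raises a basic question. What must the agents give up in order to communicate substantially less than they would by pooling all their data?

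\subsection{Related Work}
Distributed schemes for task assignment include the simplex method in~\cite{burger} and the auctions in~\cite{choi,luo}. The auctions secure about half of the optimal reward, but they may leave tasks unserved. Fast distributed algorithms that serve all tasks are given in~\cite{abl,ahmadian} for load balancing, where the size of a task does not depend on the agent.

As for centralized approaches, it is NP-complete to decide whether all tasks can be served, so it is customary to relax the capacities. Lenstra, Shmoys and Tardos~\cite{lst} proved that a violation by a factor $2$ is achievable in polynomial time, and that a factor below $3/2$ is NP-hard. Shmoys and Tardos~\cite{st} obtained the factor $2$ with no loss of reward. The relaxation solved at the root of branch-and-price has gap $2$ as well~\cite{vw}. Beating $2$ is tied to max-min fair allocation~\cite{blmrs} and to a problem on arborescences in layered graphs~\cite{bcg,bamas}. Very recently, polynomial-time factors below $2$ have been excluded under a complexity hypothesis in~\cite{barriers}; see also the related results in~\cite{hy,belgi,dstsanta}. These are statements about running time, and they do not limit agents whose local computation is free. Moreover, a reduction with a polynomial blow-up cannot give a near-quadratic communication bound.

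As for communication, near-quadratic lower bounds are known for several NP-hard graph problems~\cite{bachrach}. Cutting-plane protocols for linear programs are studied in~\cite{vww}, and they solve bipartite matching with a near-linear number of bits~\cite{blikstad}. The closest lower bound to ours is due to Assadi, Bernstein, Langley, Lau and Wang~\cite{abllw}. They construct graphs called matching contractors and deduce a superlinear bound for load balancing when a \emph{single} message is sent. Their instances are matching problems, hence they are easy once interaction is allowed. To our knowledge, no superlinear bound for interactive algorithms was known for any factor between $3/2$ and $2$.

\subsection{Contributions}
We prove that the factor $2$ is the exact point at which pooling the data stops being essentially optimal. The main result, Theorem~\ref{thm:lower}, states that any factor $2-\eps$ with $\eps=n^{-o(1)}$ requires $n^{2-o(1)}$ bits across every balanced partition of the agents. This holds for every communication graph, for randomized algorithms, and even when all rewards are zero. Theorem~\ref{thm:two} shows that at the factor $2$ a near-linear number of bits per link suffices, with no loss of reward. Theorem~\ref{thm:fast} shows that a factor $2+\eps$ is reached in a near-linear number of rounds on any static strongly connected network, including the directed cycle used in~\cite{testa}.

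The core of the lower bound is Lemma~\ref{lem:finger}. It provides fingerprints of $o(\ell)$ bits for strings of $\ell$ bits, such that all the strings that collide with a given one are routed to a common small set of agents. This keeps the hard instances at nearly the smallest possible size. The basic step of the construction is akin to the one in~\cite{abllw}, and it writes on top of occupied memory, as in catalytic computation~\cite{catalytic}. The way tasks displace one another is the usual link between arborescences and scheduling~\cite{bcg,blmrs}. We use no result of~\cite{barriers,hy,belgi,dstsanta}, and claim no priority for ingredients that those reductions may share with ours. The upper bounds adapt known techniques. They combine the rounding of~\cite{st} with the cutting-plane idea of~\cite{vww,blikstad} and with proportional allocation~\cite{azm,cp}, respectively.

Section~\ref{sec:setup} describes the model and the tools. Section~\ref{sec:lower} presents the hard instances and the lower bound, Section~\ref{sec:upper} the algorithms, and Section~\ref{sec:cons} the resulting threshold and further consequences. All proofs are in the appendices.

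\paragraph*{Notation}
We write $\log$ for the logarithm in base $2$ and $\oplus$ for bitwise addition modulo $2$. Throughout, $\gamma=1/500$.

\section{Distributed Setup and Preliminaries}\label{sec:setup}
We first fix the problem and the communication model. Then we state three published results used in the analysis.

\subsection{Distributed Problem Setup}
There are $N$ agents and $M$ tasks. Agent $i$ has capacity $g_i$. If it serves task $m$, it earns the reward $p_{im}$ and uses the amount $w_{im}$ of its capacity, called the weight. The data are integers with $0\le p_{im}\le W$ and $1\le w_{im},g_i\le W$. As in~\cite{testa}, the GAP is
\begin{align}\label{eq:gap}
\begin{split}
\max_{x}\:&\:\sum_{i=1}^N\sum_{m=1}^M p_{im}x_{im}\\
\subj\:&\:\sum_{i=1}^N x_{im}=1,\quad m=1,\ldots,M,\\
&\:\sum_{m=1}^M w_{im}x_{im}\le g_i,\quad i=1,\ldots,N,\\
&\:x\in\{0,1\}^{N\times M}.
\end{split}
\end{align}
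If~\eqref{eq:gap} is feasible, $J^\star$ denotes its optimal value. An \emph{assignment} is a binary $x$ that satisfies the equality constraints. The \emph{load} of agent $i$ is $\sum_m w_{im}x_{im}$. An assignment is \emph{$\beta$-feasible} if the load of each agent $i$ is at most $\beta g_i$.

Agent $i$ knows its index, the numbers $N$, $M$, $W$, and its own \emph{row} of data, namely $g_i$ and $(p_{im},w_{im})_{m=1}^M$. Time is divided into synchronous rounds. In round $t$, each agent may send a bit string along each of its outgoing links in a digraph $\mathcal{G}^t$. At the end, every agent outputs the set of tasks it serves. Our algorithms need the following.

\begin{assumption}[Graph Connectivity]\label{ass:conn}
The agents know an integer $D$ such that a message held by any agent at any time, and forwarded in every round by all the agents that have it, reaches everyone within $D$ rounds.\oprocend
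\end{assumption}

The $L$-strongly connected graphs of~\cite{testa} satisfy this with $D=(N-1)L$. For a static strongly connected graph, $D$ can be the diameter. In the lower bounds we are more generous to the agents. They may know the entire sequence of graphs, share random bits, and compute without limits.

\subsection{Centralized Rounding and Other Tools}
\begin{lemma}[Rounding, \cite{st}]\label{lem:st}
Consider real rewards and nonnegative weights, and let $x\ge0$ satisfy $\sum_i x_{im}=1$ for all $m$. A deterministic polynomial-time procedure returns an assignment with reward at least $\sum_{i,m}p_{im}x_{im}$, which uses only pairs with $x_{im}>0$, and in which the load of agent $i$ is at most
\[
\textstyle\sum_m w_{im}x_{im}+\max\{w_{im}\mid x_{im}>0\}.
\]
An empty maximum is read as zero.\oprocend
\end{lemma}

\begin{lemma}[Central cuts, \cite{grunbaum}]\label{lem:gr}
A closed halfspace whose boundary passes through the centroid of a convex body contains at most a fraction $1-1/e$ of its volume.\oprocend
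\end{lemma}

\begin{lemma}[Set disjointness, \cite{ks,razborov}]\label{lem:disj}
Two parties hold subsets $\cA$ and $\cB$ of a finite set $U$. Any protocol with shared randomness that decides whether $\cA\cap\cB=\emptyset$, with error at most $1/3$ on every input, exchanges $\Omega(|U|)$ bits in the worst case.\oprocend
\end{lemma}

The main symbols are listed in Table~\ref{tb:symbols}.

\begin{table}[t]\centering
\caption{Main symbols}\label{tb:symbols}
\begin{tabular}{ll}
\hline
\multicolumn{2}{c}{Problem and network}\\
\hline
$N$, $M$ & Numbers of agents and tasks\\
$p_{im}$, $w_{im}$, $g_i$ & Rewards, weights and capacities, at most $W$\\
$\beta$ & Allowed ratio of load to capacity\\
$D$ & Rounds needed to flood a message\\
$\omega$ & Word length $\log(2NMW)$\\
\hline
\multicolumn{2}{c}{Lower bound}\\
\hline
$T$, $S$ & Rounds, and bits sent between two groups\\
$\TT$, $\QQ$, $\Theta$ & Keys, probes and fingerprints\\
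$F$, $G$ & Fingerprint map and routing map\\
$C_a$ & Trap of the element $a$\\
\hline
\end{tabular}
\end{table}

\section{Communication Below the Factor Two}\label{sec:lower}
In this section, we encode set disjointness on $X\times X$ in a GAP with only $|X|^{1+o(1)}$ agents and tasks.

The idea is to let one extra task start a chain of displacements. The chain selects $a\in X$, moves to some $b$ with $(a,b)\in\cA$, and then to some $a'$ with $(a',b)\in\cB$. The two sets intersect if and only if this can be done with $a'=a$. There are two obstacles to enforcing this equality. First, the agents along the chain cannot record both $a$ and $b$, since there would be $|X|^2$ of them. Second, when loads close to $2g_i$ are allowed, an agent has to shed only a small fraction of its tasks, so a wrong $a'$ must cause very heavy congestion. The next notion overcomes both.

\begin{definition}\label{def:finger}
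A \emph{$(\zeta,\eta)$-fingerprint system} for a finite set $X$ consists of nonempty finite sets $\TT$ (keys), $\QQ$ (probes) and $\Theta$ (fingerprints), maps
\[
F:X\times\TT\to\Theta,\qquad G:X\times\TT\times\QQ\to\TT,
\]
and a set $C_a\subseteq\TT\times\QQ$ (the trap) for each $a\in X$, such that:
\begin{itemize}
\item[i)] $\tau\mapsto G(a,\tau,q)$ is a bijection of $\TT$ for all $a$ and $q$;
\item[ii)] $|C_a|\le\zeta|\TT||\QQ|$ for all $a$;
\item[iii)] if $a'\ne a$ and $F(a',\tau)=F(a,\tau)$, then $(G(a',\tau,q),q)\in C_a$ for all but at most $\eta|\QQ|$ probes $q$.\oprocend
\end{itemize}
\end{definition}

Thus $a$ itself spreads the pairs $(\tau,q)$ over all of $\TT\times\QQ$, while any other element with the same fingerprint sends most probes into the small set $C_a$. A system for $X$ restricts to a system for any subset of $X$.

\begin{lemma}\label{lem:finger}
For all integers $1\le s\le\ell$, there is a $(2^{-s},2^{-s})$-fingerprint system for $\{0,1\}^\ell$ in which $\log|\TT|$, $\log|\QQ|$ and $\log|\Theta|$ are at most $700\,\ell^{1-\gamma}s^{\gamma}$.\oprocend
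\end{lemma}

Given a fingerprint system for $X$ and sets $\cA,\cB\subseteq X\times X$, we define an instance $\II(\cA,\cB)$ with zero rewards. Its agents are of the four types in Table~\ref{tb:agents}, where $a,a',b\in X$, $\tau,o\in\TT$, $\theta\in\Theta$ and $q\in\QQ$. The tasks are the \emph{home tasks} in the table and one further \emph{root task}.

\begin{table}[t]\centering
\caption{Agents of the instance $\II(\cA,\cB)$}\label{tb:agents}
\begin{tabular}{clcl}
\hline
Type & Agent & Capacity & Home tasks\\
\hline
I & $a$ & $|\TT|$ & one for each $\tau\in\TT$\\
II & $(b,\tau,\theta)$ & $1$ & one\\
III & $(a',\tau)$ & $|\QQ|$ & one for each $q\in\QQ$\\
IV & $(o,q)$ & $1$ & none\\
\hline
\end{tabular}
\end{table}

A home task has weight $1$ at its own agent. Hence the agents of types I--III are exactly filled by their home tasks. A task has weight $g_i$ at each agent $i$ where it can be a \emph{guest}, according to the following rules.
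\begin{itemize}
\item The root task can be a guest of any agent of type I.
\item Home task $\tau$ of agent $a$ can be a guest of $(b,\tau,\theta)$ if $(a,b)\in\cA$ and $F(a,\tau)=\theta$.
\item The home task of $(b,\tau,\theta)$ can be a guest of $(a',\tau)$ if $(a',b)\in\cB$ and $F(a',\tau)=\theta$.
\item Home task $q$ of $(a',\tau)$ can be a guest of the type IV agent $(G(a',\tau,q),q)$.
\end{itemize}
All the remaining weights are $w_{im}=2g_i$. The rows of type II depend only on $\cA$, those of type III only on $\cB$, and the others on neither set. These instances yield our main result.

\begin{theorem}\label{thm:lower}
There is an absolute constant $C$ for which the following holds. Let $n\ge2$, $\eps\in(0,1]$ and $S,T\ge1$. Fix any sequence of digraphs on $n$ agents, and any partition of the agents into two groups of size at least $n/4$. Suppose that, on every feasible instance of~\eqref{eq:gap} with $N=M=n$, $W=2n$ and zero rewards, a distributed algorithm has probability at least $2/3$ of producing a $(2-\eps)$-feasible assignment within $T$ rounds and with at most $S$ bits sent between the groups. Then $S\log(nT)\ge\Gamma(n,\eps)$, where
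\begin{align}\label{eq:Gamma}
\Gamma(n,\eps)=n^2\cdot 2^{-C(\log n)^{1-\gamma}(\log(2/\eps))^{\gamma}}.
\end{align}
In particular, $S\log(nT)\ge n^{2-o(1)}$ if $\eps=n^{-o(1)}$.\oprocend
\end{theorem}

Lemma~\ref{lem:finger} and Theorem~\ref{thm:lower} are proved in Appendix~\ref{app:lower}. Some comments are in order. First, the whole instance has $O(n^2\log n)$ bits, so the exponent $2$ cannot be improved. The order of traffic used in~\cite{testa} for a single message is therefore unavoidable in total, up to a factor $n^{o(1)}$. Second, some dependence on $T$ is necessary, because synchronous agents can encode data in the time at which they speak. Third, if in each round at most $c$ links join the two groups and a message has at most $B$ bits, then $S\le cBT$, and so $T\ge n^{2-o(1)}/(cB)$. Finally, the bound is asymptotic. We have not optimized $C$ or $\gamma$, and~\eqref{eq:Gamma} says nothing about small fleets.

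\begin{remark}
The conclusion of~\cite{testa} asks for schemes that handle new data without re-optimizing everything. If the root task is removed from $\II(\cA,\cB)$, leaving all tasks at home is optimal and needs no communication. Hence a \emph{single} arrival can force all the traffic in Theorem~\ref{thm:lower}, unless that traffic was spent in advance.\oprocend
\end{remark}

\section{Distributed Cut-and-Round Method}\label{sec:upper}
In this section, we show that the situation changes completely at $\beta=2$. Call a pair $(i,m)$ \emph{admissible} if $w_{im}\le g_i$, and let $H=MW+1$. For a set $E$ of admissible pairs, consider the restricted linear program
\begin{align}\label{eq:lp}
\begin{split}
\max_{x,u,s\,\ge0}\:&\:\sum_{(i,m)\in E}p_{im}x_{im}-H\sum_m u_m-H\sum_i s_i\\
\subj\:&\:\sum_i x_{im}+u_m=1,\quad m=1,\ldots,M,\\
&\:\sum_m w_{im}x_{im}-s_i\le g_i,\quad i=1,\ldots,N,
\end{split}
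\end{align}
with $x_{im}=0$ outside $E$. It is feasible and bounded, and its dual is
\begin{align}\label{eq:dual}
\begin{split}
\min_{\pi,\mu}\:&\:\varphi(\pi,\mu)=\sum_m\pi_m+\sum_i g_i\mu_i\\
\subj\:&\:\pi_m+w_{im}\mu_i\ge p_{im},\quad (i,m)\in E,\\
&\:\pi_m\ge-H,\quad 0\le\mu_i\le H\quad\text{for all } m,i.
\end{split}
\end{align}

The agents keep identical copies of $E$ and of a polytope $K$ of candidate prices. Prices are never transmitted, since everyone can compute the centroid of $K$. In each phase, the agents test the centroid against their own rows and agree on at most one violated dual constraint. Such a constraint is described by four integers. Algorithm~\ref{alg:cut} gives the steps of agent $i$.

\begin{algorithm}[t]
\caption{Distributed Cut-and-Round}\label{alg:cut}
\begin{algorithmic}[0]
\State \textbf{Initialization:} flood $g_1,\ldots,g_N$ one at a time, and set $E=\emptyset$, $K=[-H,H]^M\times[0,H]^N$, $d=N+M$
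\State \textbf{Evolution:} repeat $\lceil 3d\ln(8dWH)\rceil$ times
\State \quad Compute the centroid $(\bar\pi,\bar\mu)$ of $K$
\State \quad If an admissible $(i,m)$ has $\bar\pi_m+w_{im}\bar\mu_i<p_{im}$,
\State \qquad create one such record $(i,m,p_{im},w_{im})$
\State \quad For $D$ rounds, send the lexicographically least
\State \qquad record seen in this phase, if any
\State \quad \textsc{Case 1:} the least record is $(j,m,p_{jm},w_{jm})$
\State \qquad $E\gets E\cup\{(j,m)\}$
\State \qquad $K\gets K\cap\{\pi_m+w_{jm}\mu_j\ge\bar\pi_m+w_{jm}\bar\mu_j\}$
\State \quad \textsc{Case 2:} no record has been seen
\State \qquad $K\gets K\cap\{\varphi(\pi,\mu)\le\varphi(\bar\pi,\bar\mu)\}$
\State \textbf{Output:} solve~\eqref{eq:lp} with a common deterministic solver. Regard $u$ as the row of a fictitious agent with rewards $-H$ and zero weights, and round $(x,u)$ by Lemma~\ref{lem:st}
\end{algorithmic}
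\end{algorithm}

\begin{theorem}\label{thm:two}
Let~\eqref{eq:gap} be feasible, let Assumption~\ref{ass:conn} hold, and set $\omega=\log(2NMW)$. Algorithm~\ref{alg:cut} stops after $O((N+M)D\omega)$ rounds with messages of $O(\omega)$ bits. All agents then hold the same $2$-feasible assignment, and its reward is at least $J^\star$. If the graph is static and known, the algorithm can be run so that each link carries $O((N+M)\omega^2)$ bits in total.\oprocend
\end{theorem}

\begin{remark}
Exact centroids are expensive to compute. We use them because they give a short proof and do not affect communication. The volumetric method of~\cite{vaidya} is the standard efficient substitute.\oprocend
\end{remark}

On a network of large diameter, Algorithm~\ref{alg:cut} sends few bits but uses many rounds. If only the loads matter, any slack above $2$ removes this drawback.

\begin{theorem}\label{thm:fast}
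Let~\eqref{eq:gap} be feasible, let the graph be static, known and strongly connected, and let $\eps\in(0,1]$. A randomized algorithm with messages of $O(\omega)$ bits finds a $(2+\eps)$-feasible assignment, with probability at least $2/3$, in $(N+M)(2\omega/\eps)^{O(1)}$ rounds.\oprocend
\end{theorem}

The proofs of Theorems~\ref{thm:two} and~\ref{thm:fast} are in Appendix~\ref{app:upper}.

\section{The Threshold and Its Consequences}\label{sec:cons}
We now combine the bounds. In the next statement, the \emph{cost} of a problem is the least worst-case cost of a randomized algorithm that succeeds with probability at least $2/3$ on every feasible instance.

\begin{corollary}\label{cor:threshold}
Fix $\beta\ge1$, and let $N=M=n$ and $W=n^2$. Consider the problem of finding a $\beta$-feasible assignment with reward at least $J^\star$. Its cost is
\[
n^{2\pm o(1)}\ \text{ if }\beta<2,\qquad n^{1\pm o(1)}\ \text{ if }\beta\ge2,
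\]
in each of the following measures:
\begin{itemize}
\item[i)] bits on the busiest link of a directed cycle, for algorithms with polynomially many rounds;
\item[ii)] rounds on a balanced binary tree with two-way links and messages of $O(\log n)$ bits.
\end{itemize}
If the reward requirement is dropped and $\beta\ne2$, the same holds for rounds on a directed cycle with messages of $O(\log n)$ bits.\oprocend
\end{corollary}

The hard instances also apply to three neighboring problems. Here $\Gamma$ is as in~\eqref{eq:Gamma}, with a suitable absolute constant $C$.

\begin{corollary}\label{cor:more}
Let $n\ge2$ and $\eps\in(0,1]$.
\begin{itemize}
\item[i)] The bound of Theorem~\ref{thm:lower} holds for instances with rewards in $\{0,1\}$ in which a feasible assignment is given to all agents, if the algorithm must return a $(2-\eps)$-feasible assignment of positive reward whenever $J^\star>0$.
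\item[ii)] Suppose that a randomized streaming algorithm estimates, with probability at least $2/3$, the optimal makespan of $n$ jobs on $n$ unrelated machines within a factor $2-\eps$. Then the product of its number of passes and its memory in bits is at least $\Gamma(n,\eps)$. This holds whether the data arrive job by job or machine by machine.
\item[iii)] Consider max-min fair allocation with additive valuations, at most $2n$ players and at most $2n$ goods, where each of two parties knows the valuations of some of the players. Distinguishing optimum at least $1$ from optimum below $\eps$, with error at most $1/3$, requires at least $\Gamma(n,\eps)$ bits.\oprocend
\end{itemize}
\end{corollary}

By i), accepting a large loss of reward does not help below the factor $2$. Both corollaries are proved in Appendix~\ref{app:cons}.

\section{Conclusion}
We have shown that agents who must serve all tasks have essentially two options. They can accept loads up to twice their capacities, and then a near-linear number of bits per link gives the optimal reward. Or they can insist on any smaller constant factor, and then in the worst case they must exchange almost as many bits as the instance contains. Two questions remain open. We do not know whether the factor $2-n^{-\delta}$ can be reached with a polynomial saving over $n^2$ for every fixed $\delta>0$. We also do not know whether the factor $2$ itself can be reached in a near-linear number of rounds on a cycle.

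\appendices
\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}
\subsection{Construction of the Fingerprint Systems}
We start from a system that shortens its input only by the factor $128/129$, and then iterate it.

\begin{lemma}\label{lem:basic}
Let $k$ be a positive multiple of $8$, and let $r$ be a positive multiple of $k$. There is a $(2^{-k},e^{-k/32})$-fingerprint system for $\{0,1\}^{129r/8}$ with
\[
\Theta=\{0,1\}^{16r},\quad |\TT|=2^{16k},\quad |\QQ|=(r/k)^k.
\]
\end{lemma}
\begin{IEEEproof}
By Hoeffding's inequality, at most $2^re^{-r/8}$ words of $\{0,1\}^r$ lie at Hamming distance less than $r/4$ from a given word. A greedy choice therefore gives a code $c:\{0,1\}^{r/8}\to\{0,1\}^r$ in which any two codewords differ in at least $r/4$ positions.

Let $\Sigma=\{0,1\}^{16}$. Write an input as $a=(u,v)$, with $u\in\Sigma^r$ and $v\in\{0,1\}^{r/8}$. Split $\{1,\ldots,r\}$ into classes $I_1,\ldots,I_k$ of size $r/k$. Set $\TT=\Sigma^k$, $\Theta=\Sigma^r$ and $\QQ=I_1\times\cdots\times I_k$. For $j=1,\ldots,k$ and $t\in I_j$, define
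\begin{align*}
F(a,\tau)_t&=\begin{cases}u_t\oplus\tau_j&\text{if }c(v)_t=1,\\ u_t&\text{if }c(v)_t=0,\end{cases}\\
G(a,\tau,q)_j&=\tau_j\oplus u_{q_j}.
\end{align*}
Let $C_a$ consist of the pairs $(o,q)$ such that $o_j=u_{q_j}$ for at least $k/8$ indices $j$.

Property i) of Definition~\ref{def:finger} holds because $G(a,\cdot,q)$ is a translation. For each $q$, the fraction of vectors $o$ with $(o,q)\in C_a$ is at most $\binom{k}{k/8}2^{-16k/8}\le2^{-k}$, which gives ii).

For iii), let $a'=(u',v')\ne a$ satisfy $F(a',\tau)=F(a,\tau)$. Then $v'\ne v$, since $v'=v$ would force $u'=u$. Hence the set $\Delta$ of positions where $c(v)$ and $c(v')$ differ has at least $r/4$ elements. For $t\in\Delta\cap I_j$, equality of the fingerprints means $u'_t=u_t\oplus\tau_j$. Consequently,
\[
G(a',\tau,q)_j=\tau_j\oplus u'_{q_j}=u_{q_j}\quad\text{whenever }q_j\in\Delta.
\]
For a uniform $q$, the events $q_j\in\Delta$ are independent, and their probabilities add up to $|\Delta|k/r\ge k/4$. By Hoeffding's inequality, fewer than $k/8$ of them occur with probability at most $e^{-2(k/8)^2/k}=e^{-k/32}$. In all other cases $(G(a',\tau,q),q)\in C_a$.
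\end{IEEEproof}

\begin{lemma}\label{lem:compose}
Consider a $(\zeta_1,\eta_1)$-fingerprint system for $X$ with sets $\TT_1,\QQ_1,\Theta_1$, and a $(\zeta_2,\eta_2)$-fingerprint system for $\Theta_1$ with sets $\TT_2,\QQ_2,\Theta_2$. Then $X$ has a
\[
\big(\zeta_1+|\TT_1|\zeta_2,\ \max\{\eta_1,\eta_2\}\big)\text{-fingerprint system}
\]
with sets $\TT_1\times\TT_2$, $\QQ_1\times\QQ_2$ and $\Theta_2$.
\end{lemma}
\begin{IEEEproof}
Denote the given maps and traps by $F_1,G_1,C^1$ and $F_2,G_2,C^2$. Define
\begin{align*}
F(a,\tau)&=F_2(F_1(a,\tau_1),\tau_2),\\
G(a,\tau,q)&=\big(G_1(a,\tau_1,q_1),\ G_2(F_1(a,\tau_1),\tau_2,q_2)\big).
\end{align*}
Let $(o,q)\in C_a$ if and only if
\begin{align}\label{eq:trap}
(o_1,q_1)\in C^1_a\quad\text{or}\quad(o_2,q_2)\in\bigcup_{t\in\TT_1}C^2_{F_1(a,t)}.
\end{align}
Given $a$ and $q$, the first component of $G$ determines $\tau_1$, and then the second determines $\tau_2$. This proves i). A union bound in~\eqref{eq:trap} proves ii).

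For iii), let $a'\ne a$ and $F(a',\tau)=F(a,\tau)$, and put $o=G(a',\tau,q)$. If $F_1(a',\tau_1)=F_1(a,\tau_1)$, the first condition in~\eqref{eq:trap} fails for at most a fraction $\eta_1$ of the probes. Otherwise, $F_1(a',\tau_1)$ and $F_1(a,\tau_1)$ are distinct elements of $\Theta_1$ with the same fingerprint under $\tau_2$. Then $(o_2,q_2)\in C^2_{F_1(a,\tau_1)}$ for all but a fraction $\eta_2$ of the probes.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Lemma~\ref{lem:finger}]
Let $\varrho=128/129$, $\ell_0=\ell$ and $k_j=32s\cdot33^{j-1}$ for $j\ge1$. Note that
\begin{align}\label{eq:geo}
k_1+\cdots+k_{j-1}<k_j/32.
\end{align}
Let $r_j$ be the least multiple of $k_j$ with $129r_j/8\ge\ell_{j-1}$, and set $\ell_j=16r_j$. After padding inputs with zeros, Lemma~\ref{lem:basic} with parameters $(k_j,r_j)$ gives a system for $\{0,1\}^{\ell_{j-1}}$ with fingerprints in $\{0,1\}^{\ell_j}$. Since $\ell_j\le\varrho\ell_{j-1}+16k_j$, inequality~\eqref{eq:geo} gives
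\begin{align}\label{eq:len}
\ell_j\le\varrho^j\ell+17k_j.
\end{align}
Let $h\ge1$ be the first index with $k_h\ge\varrho^h\ell$. Compose the systems $1,\ldots,h$ in this order by Lemma~\ref{lem:compose}.

The result has $\eta=e^{-k_1/32}\le2^{-s}$. By~\eqref{eq:geo}, it also has
\[
\zeta=\sum_{j=1}^h2^{16(k_1+\cdots+k_{j-1})}2^{-k_j}\le\sum_{j=1}^h2^{-k_j/2}\le2^{-s}.
\]

We next bound the three sets. By~\eqref{eq:geo} and~\eqref{eq:len}, we have $\log|\TT|\le17k_h$ and $\log|\Theta|=\ell_h\le18k_h$. For $j=h-t$ we have $\varrho^j\ell\le\varrho^{-t}k_h\le34^tk_j$. Thus~\eqref{eq:len} gives $r_j/k_j\le(34^t+17)/16\le2^{1+6t}$, and
\[
\log|\QQ|=\sum_{j=1}^hk_j\log\frac{r_j}{k_j}\le k_h\sum_{t\ge0}\frac{1+6t}{33^t}\le2k_h.
\]

It remains to show $k_h\le34\,\ell^{1-\gamma}s^\gamma$, since $18\cdot34<700$. If $h=1$, this follows from $s\le\ell$. Let $h>1$. As $499\ln(129/128)>\ln33$, we have $\varrho\le33^{-1/499}$. The minimality of $h$ then gives
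\[
k_h=33k_{h-1}<33\varrho^{h-1}\ell\le33\ell\,(k_1/k_h)^{1/499}.
\]
Hence $k_h^{500}\le(33\ell)^{499}\cdot32s$, which implies the claim.
\end{IEEEproof}

\subsection{Preliminary Lemmas for the Proof of Theorem~\ref{thm:lower}}
The first lemma establishes the gap. The second turns a distributed algorithm into a two-party protocol.

\begin{lemma}\label{lem:gap}
Let $\eps\in(0,1]$, and build $\II(\cA,\cB)$ from an $(\eta,\eta)$-fingerprint system with $\eta\le\eps^2/4$. If $\cA\cap\cB\ne\emptyset$, the instance is feasible. If $\cA\cap\cB=\emptyset$, it has no $(2-\eps)$-feasible assignment.
\end{lemma}
\begin{IEEEproof}
Let $(a,b)\in\cA\cap\cB$. Give the root task to agent $a$. For every $\tau$, make the following moves. Home task $\tau$ of $a$ goes to $(b,\tau,F(a,\tau))$. The home task of that agent goes to the type III agent $(a,\tau)$. Each home task $q$ of $(a,\tau)$ goes to $(G(a,\tau,q),q)$. All other tasks stay at home. Different keys use different agents of types II and III. By property i) of Definition~\ref{def:finger}, different pairs $(\tau,q)$ use different agents of type IV. So each agent has either one guest and nothing else, or only home tasks. The assignment is feasible.

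Now let $\cA\cap\cB=\emptyset$, and suppose that a $(2-\eps)$-feasible assignment exists. It uses no weight $2g_i$, so every task is at home or is a guest. No agent has two guests. An agent of types I--III that has a guest gives away at least $\eps g_i$ of its $g_i$ home tasks.

Let $a$ be the agent that serves the root task. It gives away its home task $\tau$ for at least $\eps|\TT|$ keys. Fix such a key. The task goes to an agent $(b,\tau,\theta)$ with $(a,b)\in\cA$ and $\theta=F(a,\tau)$. This agent gives its home task to some $(a',\tau)$ with $(a',b)\in\cB$ and $F(a',\tau)=\theta$. Since $\cA$ and $\cB$ are disjoint, $a'\ne a$. In turn, $(a',\tau)$ gives away at least $\eps|\QQ|$ home tasks. By property iii), at least $(\eps-\eta)|\QQ|$ of them go to type IV agents in $C_a$.

The elements $b$ and $a'$ may vary with $\tau$, but $C_a$ does not, and different keys yield different tasks. Each agent in $C_a$ serves at most one task. Therefore
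\[
\eps(\eps-\eta)|\TT||\QQ|\le|C_a|\le\eta|\TT||\QQ|.
\]
This is impossible, because $\eps(\eps-\eta)\ge3\eps^2/4>\eta$.
\end{IEEEproof}

The next simulation is standard. Its treatment of silent rounds is in the spirit of~\cite{iw}.

\begin{lemma}\label{lem:sim}
Fix a sequence of digraphs on $n\ge2$ agents and a partition into two groups. Suppose that, on each feasible instance of some family, an algorithm has probability at least $2/3$ of producing a $\beta$-feasible assignment within $T$ rounds and with at most $S$ bits sent between the groups, where $S,T\ge1$. Then two parties, each knowing the rows of one group, can distinguish the feasible instances of the family from those with no $\beta$-feasible assignment, using $O(S\log(nT))$ bits and with error at most $1/3$.
\end{lemma}
\begin{IEEEproof}
Each party simulates its own group with the shared random bits. Suppose that rounds $1,\ldots,t$ have been simulated. Each party runs its group ahead as if nothing arrived from the other group. It announces the first round in $(t,T]$ in which its group would send a nonempty message across, if there is one. Let $t'$ be the earliest announced round. No message crosses strictly between $t$ and $t'$, so both simulations are correct up to the messages sent in round $t'$. The parties exchange these messages, with the names of their links, and continue from $t'$. If no round is announced, the simulation is complete.

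The parties reject as soon as more than $S$ bits would cross. Every step except the last carries at least one such bit. Hence the simulation costs $O(S\log(nT))$ bits on any input.

Finally, each party checks that its agents have output pairwise disjoint sets of tasks, with loads at most $\beta g_i$. The parties then test whether the tasks served by one group are exactly those not served by the other. They do so by comparing two shared random parities of the incidence vectors. They accept if all checks pass. A feasible instance is accepted with probability at least $2/3$. An instance with no $\beta$-feasible assignment is accepted with probability at most $1/4$.
\end{IEEEproof}

\subsection{Proof of Theorem~\ref{thm:lower}}
Set $\nu=\lfloor\log n\rfloor$ and $s=\lceil2\log(2/\eps)\rceil$, and let
\[
\sigma=700\,\nu^{1-\gamma}s^\gamma,\qquad\ell=\nu-\lceil2\sigma\rceil-4.
\]
Note that $\sigma=O((\log n)^{1-\gamma}(\log(2/\eps))^\gamma)$. If $\ell<1$, then $\log n<2\sigma+7$, so $\Gamma(n,\eps)\le1$ for a large enough $C$, and there is nothing to prove.

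Assume $\ell\ge1$. Then $\sigma<\nu$, and hence $s\le\nu$. Apply Lemma~\ref{lem:finger} to $\{0,1\}^\nu$, and restrict the system to a subset $X$ with $2^\ell$ elements. The sets $\TT$, $\QQ$ and $\Theta$ have size at most $2^\sigma$. Thus $\II(\cA,\cB)$ has at most $4\cdot2^{\ell+2\sigma}\le n/4$ agents, and its number of tasks obeys the same bound.

Pad the instance to $n$ agents and $n$ tasks. New agents have capacity $n$, new tasks have weight $1$ at new agents, and all other new weights are $2g_i$. All data are at most $2n$. The new tasks fit on one new agent, and no $(2-\eps)$-feasible assignment mixes old and new elements. So Lemma~\ref{lem:gap}, which applies because $2^{-s}\le\eps^2/4$, remains valid for the padded instance.

Place the type II agents in the first group and the type III agents in the second, and distribute the others in a fixed way. A party holding $\cA$ then knows all rows of the first group, and a party holding $\cB$ knows all rows of the second. By Lemmas~\ref{lem:gap} and~\ref{lem:sim}, they can decide whether $\cA\cap\cB=\emptyset$ with $O(S\log(nT))$ bits. Lemma~\ref{lem:disj} with $U=X\times X$ gives
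\[
S\log(nT)=\Omega(4^\ell)=\Omega(n^22^{-4\sigma}),
\]
where we used $\ell>\log n-2\sigma-6$. For a large enough $C$, this is at least $\Gamma(n,\eps)$.\oprocend

\section{Proofs of Theorems~\ref{thm:two} and~\ref{thm:fast}}\label{app:upper}
\subsection{Proof of Theorem~\ref{thm:two}}
By Assumption~\ref{ass:conn}, all agents end each phase with the same record, or all end it with none. So their copies of $E$ and $K$ coincide, and so do their outputs. There are $O(d\omega)$ floods, each of $D$ rounds and with messages of $O(\omega)$ bits. On a known static graph, fix a shortest-path tree directed toward agent $1$ and another directed away from it. The least record can be collected along the first and announced along the second. This takes $O(D)$ rounds and at most two records per link in each phase. The communication bounds follow.

Let $\Phi$ be the optimal value of~\eqref{eq:lp} for the final set $E$. We claim that
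\begin{align}\label{eq:Phi}
\Phi\ge J^\star-1/2.
\end{align}
Suppose not, and let $(\pi^*,\mu^*)$ be optimal for~\eqref{eq:dual}. Then $\pi^*_m\le W$ for all $m$, since otherwise $\pi^*_m$ could be lowered. Put $\delta=1/(4dW)$. Consider the box $Y$ in which $\pi_m$ ranges over $[\pi^*_m+W\delta,\pi^*_m+2W\delta]$, and $\mu_i$ ranges over a subinterval of $[0,H]$ of length $\delta$ that contains $\mu^*_i$. This box lies in the initial $K$ and has volume at least $\delta^d$. Its points satisfy all the constraints of~\eqref{eq:dual}, and on $Y$
\[
\varphi\le\Phi+2dW\delta<J^\star.
\]

No cut removes a point of $Y$. In \textsc{Case 1}, the centroid violates a constraint that all points of $Y$ satisfy. In \textsc{Case 2}, the centroid is feasible for~\eqref{eq:dual} written with \emph{all} admissible pairs. An optimal solution of~\eqref{eq:gap}, with $u=0$ and $s=0$, is feasible for the corresponding program~\eqref{eq:lp}. So weak duality gives $\varphi(\bar\pi,\bar\mu)\ge J^\star$, and again $Y$ is kept.

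On the other hand, $(1-1/e)^3<1/e$. By Lemma~\ref{lem:gr}, the final $K$ has volume less than $(2H)^d(8dWH)^{-d}=\delta^d$. This contradiction proves~\eqref{eq:Phi}.

Let $(x,u,s)$ be the computed optimal solution of~\eqref{eq:lp}. The rounded assignment has an integer reward, which is at least $\Phi$ by Lemma~\ref{lem:st}. By~\eqref{eq:Phi}, this reward is at least $J^\star\ge0$. So the fictitious agent serves no task, as otherwise the reward would be at most $MW-H<0$. Moreover,~\eqref{eq:Phi} gives $H\sum_is_i\le MW+1/2<H$, hence $s_i<1$ for all $i$. The pairs in $E$ are admissible, so Lemma~\ref{lem:st} bounds the load of agent $i$ by $(g_i+s_i)+g_i<2g_i+1$. Loads are integers, and therefore the assignment is $2$-feasible.\oprocend

\subsection{Proof of Theorem~\ref{thm:fast}}
Only admissible pairs are considered in this proof. Each task has at least one, by feasibility. Set $\rho_{im}=w_{im}/g_i\in[1/W,1]$, and
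\[
\kappa=\lceil10/\eps\rceil,\quad\xi=1+1/\kappa,\quad k=\lceil\log_\xi N\rceil+1.
\]
Agent $i$ keeps an integer level $h_i$, initially zero. The levels define
\begin{align*}
\alpha_{im}&=\xi^{-h_i-\lceil k\log_\xi\rho_{im}\rceil},&A_m&=\textstyle\sum_i\alpha_{im},\\
x_{im}&=\alpha_{im}/A_m,&\lambda_i&=\textstyle\sum_m\rho_{im}x_{im}.
\end{align*}
In one iteration, all agents learn $A_1,\ldots,A_M$, and each agent with $\lambda_i>\xi^3$ increases its level by one. We run $\lfloor k\log_\xi(\kappa N)\rfloor+1$ iterations.

An iteration divides each $A_m$ by a number in $[1,\xi]$. Hence it multiplies $\lambda_i$ by a number in $[1/\xi,1]$ if agent $i$ increases its level, and by a number in $[1,\xi]$ otherwise. Two facts follow by induction:
\begin{itemize}
\item[i)] an agent with $h_i>0$ has $\lambda_i>\xi^2$;
\item[ii)] after any iteration in which agent $i$ keeps its level, $\lambda_i\le\xi^4$ holds forever.
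\end{itemize}

We now bound the levels. With $\mu_i=\xi^{h_i/k}$, we have
\[
(\mu_i\rho_{im})^{-k}/\xi\le\alpha_{im}\le(\mu_i\rho_{im})^{-k}.
\]
By these inequalities and concavity, every task $m$ satisfies
\begin{align*}
\sum_ix_{im}\mu_i\rho_{im}&\le A_m^{-1/k}\sum_ix_{im}^{1-1/k}\le(N/A_m)^{1/k}\\
&\le(\xi N)^{1/k}\min_i\mu_i\rho_{im}\le\xi\min_i\mu_i\rho_{im}.
\end{align*}
A feasible assignment shows that $\sum_m\min_i\mu_i\rho_{im}\le\sum_i\mu_i$. Summing over the tasks, we get $\sum_i\mu_i\lambda_i\le\xi\sum_i\mu_i$. Let $Z$ be the sum of $\mu_i$ over the agents with $h_i>0$. Fact i) gives $\xi^2Z\le\xi(Z+N)$, that is, $Z\le\kappa N$. Hence $h_i\le k\log_\xi(\kappa N)$ at all times, and every agent keeps its level in some iteration. By fact ii), the final $x$ has $\lambda_i\le\xi^4$ for all $i$.

For each task $m$, draw $r=\lceil3\kappa^2\ln(3N)\rceil$ agents independently from the distribution $(x_{im})_i$. Let $\tilde x$ collect the empirical frequencies. Then $r\sum_m\rho_{im}\tilde x_{im}$ is a sum of independent variables in $[0,1]$, with mean at most $r\xi^4$. By the Chernoff bound, it exceeds $r\xi^5$ with probability at most $e^{-r/(3\kappa^2)}\le1/(3N)$. So, with probability at least $2/3$, Lemma~\ref{lem:st} applied to $\tilde x$ gives every agent a load of at most $(\xi^5+1)g_i\le(2+\eps)g_i$.

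It remains to count rounds. We use the two trees from the previous proof. The exponents in the definition of $\alpha_{im}$ are integers of absolute value $(2\omega/\eps)^{O(1)}$. After a common scaling, all partial sums of the $\alpha_{im}$ are therefore integers with $(2\omega/\eps)^{O(1)}$ bits. The sums are accumulated toward agent $1$ and sent back, one task after another in a pipeline. This takes $O(N+M)$ time slots of $(2\omega/\eps)^{O(1)}$ rounds each.

The samples are drawn in one more pass of the same kind. For each task, an agent forwards the total of its subtree and, if that is positive, $r$ samples from the subtree. Each sample is a record $(i,w_{im},g_i)$. To form its $j$-th sample, the agent chooses among its own record and the $j$-th samples of its children, with probabilities proportional to its own $\alpha_{im}$ and to their totals. Agent $1$ thus obtains $\tilde x$, rounds it, and announces the assignment. There are $(2\omega/\eps)^{O(1)}$ passes in all.\oprocend

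\section{Proofs of the Corollaries}\label{app:cons}
\subsection{Proof of Corollary~\ref{cor:threshold}}
For large $n$, both networks can be split into two groups of size at least $n/4$ that are joined by two directed links.

Let $\beta<2$. The lower bounds follow from Theorem~\ref{thm:lower}. For the upper bounds, all data are pipelined to one agent, which solves~\eqref{eq:gap} and announces the result. This takes $O(n^2)$ rounds with messages of $O(\log n)$ bits.

Let $\beta\ge2$. The upper bounds in i) and ii) follow from Theorem~\ref{thm:two}, since the tree has $D=O(\log n)$. The upper bound in the last statement follows from Theorem~\ref{thm:fast}. For the lower bounds, let $\cA,\cB\subseteq\{1,\ldots,n\}$, set all rewards to zero and all capacities to $n$, and pick one agent in each group. The first has weight $1$ on the tasks outside $\cA$, and the second has weight $1$ on the tasks outside $\cB$. All other weights are $n^2$. If the sets are disjoint, the instance is feasible. If they intersect and $n>\beta$, it has no $\beta$-feasible assignment. Lemmas~\ref{lem:sim} and~\ref{lem:disj} give $S\log(nT)=\Omega(n)$.\oprocend

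\subsection{Proof of Corollary~\ref{cor:more}}
We use the parameters from the proof of Theorem~\ref{thm:lower}, and may again assume $\ell\ge1$. In each case it suffices to solve set disjointness on $X\times X$.

i) In the padded instance, give the root task reward $1$ at the agents of type I, and change its weight to $1$ at one new agent. All other rewards stay zero. Putting the root task and the new tasks on that agent, and all other tasks at home, is feasible for every $\cA$ and $\cB$. By Lemma~\ref{lem:gap}, $J^\star=1$ if the sets intersect. Otherwise, no $(2-\eps)$-feasible assignment has positive reward. The protocol of Lemma~\ref{lem:sim} applies, with the additional check that the root task is served by an agent of type I.

ii) Take the processing times $w_{im}/g_i$ of the padded instance. The optimal makespan is at most $1$ if the sets intersect, and exceeds $2-\eps$ otherwise. The entries that depend on $\cA$ lie in the rows of type II and in the columns of the home tasks of type I agents. Those that depend on $\cB$ lie in the rows of type III and in the columns of the home tasks of type II agents. So, in either arrival model, one party can generate the first part of the stream and the other party the rest. They simulate a pass by handing over the memory twice.

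iii) We specialize the correspondence in~\cite{blmrs} to the unpadded $\II(\cA,\cB)$. There is a good called the \emph{seat} of $i$ for each agent $i$, and a good $y_m$ for each home task $m$. Each task $m$ gives a player $P_m$. This player has value $1$ for $y_m$, if it exists, and for the seat of every agent of which $m$ can be a guest. Each agent $i$ of types I--III gives a player $R_i$. This player has value $1$ for the seat of $i$, and value $1/g_i$ for $y_m$ when $m$ is a home task of $i$. All other values are zero. No valuation depends on both $\cA$ and $\cB$.

If the sets intersect, take the assignment from the proof of Lemma~\ref{lem:gap}. Give $P_m$ the good $y_m$ if $m$ is at home, and the seat of its host otherwise. Give $R_i$ the seat of $i$ if $i$ has no guest, and the goods of all its home tasks otherwise. Every player obtains value $1$.

Conversely, suppose that every player obtains at least $\eps$. If $P_m$ holds a seat that it values, assign $m$ to one such agent. Otherwise $P_m$ holds $y_m$, and we leave $m$ at home. Every agent gets at most one guest. If an agent $i$ of types I--III gets one, then $R_i$ holds at least $\eps g_i$ goods $y_m$ of home tasks of $i$, and those tasks are not at home. The assignment is thus $(2-\eps)$-feasible, and the sets intersect by Lemma~\ref{lem:gap}.\oprocend

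\end{document}
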